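\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Bo}{\mathcal B}
\newcommand{\reg}{\mathrm{reg}}

\title{Borel summability of the information transfer in weakly non-linear channels: a noise threshold and a missing term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information of a gaussian channel with transfer function $h+g_0h^3$ has a diagrammatic expansion to all orders in $g_0$. We ask whether the diagrams can be summed back to the information. For every network with invertible connectivity and correlation matrices, the series diverges factorially at almost every level of output noise. For a single unit without input noise, with signal variance $A$ and output noise variance $b$, we find a sharp threshold. If $g_0>0$, the series is Borel summable to the information for $b<27A$ and is not for $b>27A$; the case $b=27A$ is left open. If $g_0<0$ it never is, although the series for the hyperbolic tangent, which this cubic approximates, always is. Where summability fails we compute the leading exponentially small term that is missed, except at an explicit sequence of noise levels. This term corresponds to a non-integer number of replicas, and the Borel transform is regular at its action. Away from the exceptional levels, it persists in networks with weakly correlated units and small input noise.
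\end{abstract}

\section{Introduction}

The information that a noisy two-layer network carries about a gaussian input is known in closed form for linear units \cite{Campa}, and through replica formulas for large random networks \cite{NP,Barbier}. For a finite network with given connectivities, Korutcheva, Del Prete and Nadal computed the first correction due to a cubic term $g_0h^3$ in the transfer function \cite{KDN}. Korutcheva and Del Prete then gave Feynman rules for every order \cite{KD}. Low orders of similar expansions have been used for optical fibres \cite{NM,TRT}.

One aim of \cite{KD} was to lift the restriction to small $g_0$. This raises a question which does not seem to have been asked: once all the diagrams are known, do they add up to the information? Such series usually diverge, so the natural meaning of the sum is Borel's.

For an ordinary Laplace integral the answer is understood. If the action has a single, non-degenerate real critical point, the series is Borel summable to the integral under mild growth conditions, while further critical points bring exponentially small corrections \cite{SSV}. The logarithm puts an entropy outside this theory. The closest earlier work concerns the quenched free energy of a zero-dimensional random magnet. Bray et al.\ argued from replicas and numerical data that its series is not summable at any strength of disorder \cite{Bray}. McKane traced the effect to the zeros of the partition function \cite{McKane}, and \'Alvarez et al.\ recovered the free energy by summing in two couplings in succession \cite{AMR}. In information theory, Zhang has recently used Borel methods to study the divergence of a different expansion, that of the estimation error at zero signal-to-noise ratio \cite{Zhang}. None of these works decides the question for the series of \cite{KD}.

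Here we first show that this series diverges for almost every output noise $b$, whenever the matrices of the model are invertible (Theorem \ref{th1}). Our main results concern a single unit with signal variance $A$ and no input noise (Theorems \ref{th2} and \ref{th3}):
\begin{itemize}
\item for $g_0>0$ the series is Borel summable to the information if $b<27A$, and is not if $b>27A$;
\item for $g_0<0$ it is not, whatever the noise;
\item for the full hyperbolic tangent it is, whatever the noise.
\end{itemize}
The value $b=27A$ with $g_0>0$ is the only case of this classification that we do not decide.

The action of the channel has a single real critical point for all parameters, so the failure is due to the logarithm alone. It comes from the rare outputs which two different inputs explain equally well. Outside an explicit sequence of noise levels they contribute a term of order
\[
|g_0|^{1/2}\exp\left[-\frac{2}{3A|g_0|}\left(\sqrt{\frac{b}{3A}}-\operatorname{sgn}g_0\right)\right],
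\]
whose prefactor we find in closed form. The Borel transform continues analytically past the corresponding action, so it gives no warning of this term along the ray of summation. A related mechanism produces the Chernoff exponent in the information about a discrete stimulus \cite{KS}. There the Chernoff parameter lies between $0$ and $1$. Here it exceeds $1$, and the term has to be separated from a divergent background. Finally, we show that the term survives weak correlations between the units and small input noise (Theorem \ref{th4}).

\section{The model}

We use the network of \cite{KD}. The input $x$, the input noise $\nu$ and the output noise $z$ are independent centred gaussian vectors in $\R^N$, with covariances $C$, $b_0\mathbf 1$ and $b\mathbf 1$. The output is
\begin{equation}
V=h+g_0h^3+z,\qquad h=J(x+\nu),
\end{equation}
where the cube acts on each component. (The sign of $g_0$ is the opposite in \cite{KDN}.) Throughout, $J$ and $C$ are invertible, $b>0$ and $b_0\ge0$. We put $B=b_0JJ^T$ and $A=JCJ^T+B$.

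The mutual information is the output entropy minus the equivocation, $I(g_0)=H(V)-H(V|x)$. The diagrammatic series $\sum_n I_ng_0^n$ is obtained by expanding $P(V)\ln P(V)$ and $P(V|x)\ln P(V|x)$ in $g_0$ and integrating term by term. Its Borel transform is
\begin{equation}
\Bo(t)=\sum_{n\ge0}\frac{I_n}{n!}\,t^n .
\end{equation}
Let $\sigma=\pm1$ be the sign of $g_0$. We call the series \emph{Borel summable to $I$} for this sign if $\Bo$ continues analytically along the half-line $\sigma[0,\infty)$, grows at most exponentially on it, and
\begin{equation}
I(g_0)=\int_0^\infty e^{-t}\,\Bo(g_0t)\,dt
\label{borel}
\end{equation}
for all sufficiently small $g_0$ of sign $\sigma$.

We shall also consider the transfer function $\epsilon^{-1}\tanh(\epsilon h)$, with $\epsilon^2>0$ as the expansion parameter. Its cubic approximation has $g_0=-\epsilon^2/3$.

\section{A saddle point approach to the mutual information}

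Put $g_0=\sigma/\lambda$ and divide all signals and noises by $\sqrt\lambda$. The transfer function becomes $G(y)=y+\sigma y^3$. For the hyperbolic tangent we take $\lambda=\epsilon^{-2}$ and $G=\tanh$. Since $I=H(V)+H(x)-H(x,V)$ and $H(x)$ is constant, two entropies have to be studied. Each has the form
\begin{equation}
H=-\int_{\R^d}f\,dv,\quad f=p\ln(\lambda^{-d/2}p),\quad
p=\mathrm{const}\cdot\lambda^{(d+N)/2}\int_{\R^N}e^{-\lambda S(y,v)}dy .
\label{H}
\end{equation}
For $H(V)$ we have $d=N$ and
\begin{equation}
S=\tfrac12\,yA^{-1}y+\frac{|v-G(y)|^2}{2b}.
\label{S1}
\end{equation}
For $H(x,V)$ we have $d=2N$, $v=(x,v')$ and
\begin{equation}
S=\tfrac12\,xC^{-1}x+\tfrac12|y|^2+\frac{|v'-G(Jx+\sqrt{b_0}\,Jy)|^2}{2b}.
\label{S2}
\end{equation}
In both cases $2S$ is the sum of the squares of $d+N$ global analytic coordinates, which are independent gaussians of variance $1/\lambda$. Thus $S$ has compact sublevel sets and its only critical point is the origin. We set $S_*(v)=\min_yS(y,v)$, and call $v$ \emph{regular} if this minimum is attained at a single, non-degenerate point $y_*(v)$. The regular points form an open set containing $0$.

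We write $F\simeq_\tau F'$ if $F-F'=O(e^{-\lambda\tau'})$ as $\lambda\to+\infty$ for every $\tau'<\tau$, locally uniformly in $v$. The letters $c,c'$ denote positive constants which may change from line to line.

The unscaled density $P$ is bounded and has bounded moments, uniformly for $\lambda\ge1$. Hence each moment $\langle|\ln P|^k\rangle\le c_k\int P^{1/2}$ is bounded. By H\"older's inequality, the contribution to $H$ of the event $S\ge\tau$, and so of the region $S_*\ge\tau$, is $\simeq_\tau0$. We shall discard such tails without further comment.

\subsection{Convergence of the Borel transform}

We call $a(v,\lambda)$ a \emph{symbol below $\tau$} if
\[
a\simeq_\tau\lambda\int_0^\tau e^{-\lambda t}\alpha(v,t)\,dt
\]
with a \emph{kernel} $\alpha$ that is jointly analytic in $v$ and $t\in[0,\tau]$. If the series is Borel summable to $I$, then $I$ is a symbol below every $\tau$.

Sums and products of symbols are symbols. If $\alpha(v,0)>0$, so are $1/a$ and $\ln a$. Indeed, with $k=\alpha_t/\alpha(v,0)$, the convolution powers in $t$ obey $|k^{*n}|\le c^n/(n-1)!$ on a convex complex neighbourhood of $[0,\tau]$. The geometric and logarithmic series therefore converge there.

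Symbols also arise from gaussian averages. Let $\xi\in\R^{2n}$ have covariance $\mathbf 1/\lambda$, with a dummy component added if the dimension is odd. Let $F$ be analytic for $|\xi|^2\le2\tau$. Its mean $M_t[F]$ over the sphere $|\xi|^2=2t$ is analytic in $t$. In polar coordinates, the gaussian integral of $F$ over the ball is a symbol with kernel $\partial_t^{n-1}(t^{n-1}M_t[F])/(n-1)!$. By the analytic Morse lemma with parameters, near a regular point we thus have
\begin{equation}
p=\lambda^{d/2}e^{-\lambda S_*(v)}a(v,\lambda),
\label{well}
\end{equation}
where $a$ is a symbol below some $\delta>0$ and $a(v,\infty)>0$.

\begin{theorem}\label{th1}
For every network, $\Bo$ has a positive radius of convergence, and $I$ is a symbol below some $\tau>0$ with kernel $\Bo(\sigma t)$. For fixed $J$, $C$ and $b_0$, the radius is finite for almost every $b>0$, so that $\sum_nI_ng_0^n$ diverges for all $g_0\ne0$.
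\end{theorem}

\begin{proof}[Proof of the first statement]
Only a neighbourhood of $v=0$ matters, and there $H$ is the average of $\lambda S_*(v)-\ln a(v,\lambda)$. Here $v$ is an analytic function of gaussian variables of variance $1/\lambda$. If $\ell$ is the kernel of $\ln a$, then $\ln a$ is the average of $\ell(v,|\zeta|^2/2)$ over two more such variables $\zeta$. Hence $\langle\ln a\rangle$ and $\langle S_*\rangle$ are symbols. The kernel of the latter vanishes at $t=0$, so $\lambda\langle S_*\rangle$ is a symbol too, and so is $H$.

By eq.~(\ref{well}) and Laplace's method, the asymptotic series of $H$ is found by expanding the integrand at fixed $\sqrt\lambda\,v$ and integrating term by term. This is the diagrammatic series, which identifies the kernel. The same argument applies to the hyperbolic tangent.
\end{proof}

\subsection{Divergence of the series}

We pass from the noiseless channel to almost every noise level by a polynomial inequality. A device of this kind was used for small divisor problems by P\'erez-Marco \cite{PM}.

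\begin{proof}[Proof of the second statement]
Let $R=(A+b\mathbf 1)^{-1}$, and let $P_0$ be the output density at $g_0=0$. The coefficient of $g_0^k$ in $P/P_0$ is
\[
\frac{(-1)^k}{k!\,P_0}\sum_{i_1,\dots,i_k}\partial_{i_1}\cdots\partial_{i_k}
\Big[P_0\,\big\langle h_{i_1}^3\cdots h_{i_k}^3\,\big|\,h+z=V\big\rangle\Big].
\]
The conditional law of $h$ has mean $ARV$ and covariance $A-ARA$. So this coefficient is a polynomial of degree at most $4k$ in the entries of $R$ and $RV$. Under $P_0$ the vector $RV$ has covariance $R$. Moreover
\[
H(V)=\tfrac12\ln\det(2\pi R^{-1})+\tfrac12\operatorname{Tr}R\langle VV^T\rangle-\int P\ln(P/P_0).
\]
For $n\ge1$, the $n$th order of $H(V)$ is therefore a polynomial of degree at most $4n$ in $R$, with coefficients independent of $b$. The equivocation is treated in the same way, with $B$ in place of $A$. Let $\Pi(b)=\det(A+b\mathbf 1)\det(B+b\mathbf 1)$, the second factor being omitted if $b_0=0$. Then $\Pi^{4n}I_n$ is a polynomial in $b$ of degree at most $8Nn$, and $\Pi(0)\neq0$.

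At $b=0$ the channel is a change of variables. The following identities hold order by order in $g_0$, where they only involve integrating polynomials times gaussians by parts. If $b_0=0$, the correction to $H(V)$ is $\sum_i\langle\ln(1+3g_0h_i^2)\rangle$, so
\begin{equation}
|I_n(0)|=\frac{3^n(2n-1)!!}{n}\sum_iA_{ii}^n .
\label{d1}
\end{equation}
If $b_0>0$, the heat equation in $b$ gives de Bruijn's identity
\[
\partial_bI=-\tfrac12\big\langle|\nabla_V\ln P(V|x)-\nabla_V\ln P(V)|^2\big\rangle .
\]
At $b=0$ the vector inside has components $-\zeta_i/(1+3g_0h_i^2)$, where $\zeta=B^{-1}(h-Jx)-A^{-1}h$. This $\zeta$ is independent of $h$ and has the positive definite covariance $B^{-1}-A^{-1}$. Hence
\begin{equation}
|\partial_bI_n(0)|=\tfrac12(n+1)\,3^n(2n-1)!!\sum_i[B^{-1}-A^{-1}]_{ii}A_{ii}^n .
\label{d2}
\end{equation}

Suppose that $(|I_n|/n!)^{1/n}\to0$ on a set of $b$ of positive measure. By Egorov's theorem the convergence is uniform on a subset $Y\subset[0,L]$ of positive measure. For a polynomial $F$ of degree $m$, the Remez inequality states that $\sup_{[0,L]}|F|\le(4L/|Y|)^m\sup_Y|F|$, and Markov's that $|F'(0)|\le(2m^2/L)\sup_{[0,L]}|F|$ \cite{BE}. Applied to $\Pi^{4n}I_n$, they show that the $n$th roots of $|I_n(0)|/n!$ and $|\partial_bI_n(0)|/n!$ tend to zero. This contradicts eq.~(\ref{d1}) or eq.~(\ref{d2}).
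\end{proof}

\section{Summability when the posterior has a single mode}\label{single}

Let $N=1$ and $b_0=0$, so that $I$ and $H(V)$ differ by a constant. Absorbing $A$ into $\lambda$, we have
\begin{equation}
\beta=\frac bA,\qquad\lambda=\frac1{A|g_0|},\qquad S=\frac{y^2}2+\frac{(v-G(y))^2}{2\beta},
\label{unit}
\end{equation}
with $\epsilon^2$ in place of $|g_0|$ for the hyperbolic tangent. The critical points of $S(\cdot,v)$ are the solutions of
\begin{equation}
v=W(y):=G(y)+\beta q(y),\qquad q(y)=\frac{y}{G'(y)},
\label{W}
\end{equation}
and at such a point $S_v=q(y)$ and $\beta S_{yy}=G'W'$. For the cubic, with $u=G'(y)=1+3\sigma y^2$,
\begin{equation}
q'=\frac{2-u}{u^2},\qquad W'=\frac{u^3-\beta(u-2)}{u^2}.
\label{Wp}
\end{equation}
Since $u^3-27(u-2)=(u-3)^2(u+6)$, for $\sigma=1$ we have $W'>0$ everywhere exactly when $\beta<27$. For the hyperbolic tangent, $W=\tanh y+\beta y\cosh^2y$ always has $W'>0$. In these cases the posterior of $h$ has a single mode for every output.

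\begin{theorem}\label{th2}
Consider a single unit without input noise. If $g_0>0$ and $b<27A$, the series is Borel summable to $I$. For the hyperbolic tangent it is Borel summable to $I$ for every $b>0$.
\end{theorem}

\begin{proof}
As for ordinary integrals \cite{SSV}, we use the action as a coordinate. The function $\xi=\operatorname{sgn}(y-y_*)\sqrt{2(S-S_*)}$ and $v$ are global analytic coordinates on the plane. Put $j(\xi,v)=y_\xi(\xi,v)/y_\xi(0,v)$. We prove below that
\begin{equation}
|j_\xi(\xi,v)|\le c\,(1+|\xi|)^{c'}\quad\text{for all real }\xi,v.
\label{j}
\end{equation}
In eq.~(\ref{well}), $a$ is the gaussian average of $j$ over $\xi$, multiplied by $a_\infty(v)=(2\pi\beta S_{yy}(y_*,v))^{-1/2}$. Hence
\[
a=a_\infty\Big[1+\int_0^\infty e^{-\lambda t}k(v,t)\,dt\Big],\qquad
k=\partial_t\int_0^{2\pi}j(\sqrt{2t}\cos\theta,v)\frac{d\theta}{2\pi}.
\]
The function $k$ is analytic for $t\ge0$, and $|k|\le ct^{-1/2}e^t$ uniformly in $v$. Thus $|k^{*n}|\le c^nt^{n/2-1}e^t/\Gamma(n/2)$. It follows that $L=\sum_{n\ge1}(-1)^{n-1}k^{*n}/n$, which is analytic for $t\geq0$, obeys $|L|\le ct^{-1/2}e^{ct}$. For all $\lambda$ above a bound independent of $v$, its Laplace transform is $\ln(a/a_\infty)$.

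We now average $\lambda S_*-\ln a$ over $v=G(y)+\sqrt\beta\,z$, where $y,z$ are independent gaussians of variance $1/\lambda$. Polar coordinates in the $(y,z)$ plane give the exact formula
\[
H=\lambda\int_0^\infty e^{-\lambda t}\Big\{\partial_tM_t[S_*]-M_t[\ln a_\infty]-\int_0^tM_r[L(\cdot,t-r)]\,dr\Big\}dt .
\]
The bracket is analytic on $[0,\infty)$. It grows at most exponentially, because $|S_*'|\le|v|/\beta$ and $\ln a_\infty$ is polynomially bounded. By Theorem \ref{th1} this is eq.~(\ref{borel}). It remains to prove eq.~(\ref{j}), and by symmetry we may take $v\ge0$.

\emph{The cubic.} Let $\gamma=G^{-1}$ and $\eta=G(y)-v$, so that $S=\eta^2/2\beta+\gamma(v+\eta)^2/2$. At infinity $\gamma$ has a convergent Puiseux expansion with leading term $v^{1/3}$. As $v\to\infty$, therefore, $\gamma(v+\eta)^2-\gamma(v)^2\to0$ and $\gamma'(v+\eta)/\gamma'(v)\to1$, locally uniformly in complex $\eta$. Hence $j\to1$ with all its $\xi$-derivatives, locally uniformly in $\xi$. So $\sup\{|j_\xi|:|\xi|\le r,\ v\in\R\}$ is finite for every $r$. It is a semialgebraic function of $r$, and such a function grows at most polynomially \cite[Section 2.6]{BCR}.

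\emph{The hyperbolic tangent.} Put $\rho=1+y_*$ and $\Theta=y_*\cosh^2y_*/\cosh^2y$. Then
\[
S_y=(y-\Theta)+\frac{\tanh y-\tanh y_*}{\beta\cosh^2y},
\]
and both terms have the sign of $y-y_*$. As $y_*\to\infty$, $\rho^{-1}S_y(y_*+\eta,v)\to1-e^{-2\eta}$ in $C^\infty[-1,1]$. By compactness, $y_\xi(0,v)\ge c\rho^{-1/2}$, and $|y_{\xi\xi}|\le c'/\rho$ for $|y-y_*|\le1$.

For $|y-y_*|\ge1$, we have $y\le0$, or $\Theta\le y/2$, or $\Theta\ge2y$, because $\cosh^21>2$. In each case $3|S_y|\ge|y|+\Theta\ge\max(|y|,y_*)\ge\rho/3$. Also $|S_{yy}|\le c(1+\Theta)\le c'|S_y|$. Therefore $y_{\xi\xi}=1/S_y-\xi^2S_{yy}/S_y^3$ is bounded by $c(1+\xi^2)/\rho$, which proves eq.~(\ref{j}).
\end{proof}

\section{A formalism for the exponentially small terms}

We return to the general entropy of eq.~(\ref{H}). When $S(\cdot,v)$ has several critical points, we need to know where the Borel transform can be singular.

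\subsection{Rules for the singularities of the Borel transform}

We say that $F(v,\lambda)$ has the \emph{transform} $\hat F$ below $\tau$ if two conditions hold. First, $\hat F(v,\cdot)$ is a distribution on $t<\tau$ which vanishes for $t<0$ and is weakly continuous in $v$. Second, $F\simeq_{\tau'}\int\hat F\chi\,e^{-\lambda t}dt$ whenever $\tau'<\tau$ and the test function $\chi(t)$ equals $1$ near $[0,\tau']$. The transform is unique, since a compactly supported distribution whose Laplace transform is $O(e^{-\lambda\tau'})$ is supported in $t\ge\tau'$. Products of functions correspond to convolutions in $t$.

We record singularities by the analytic wave front set of $\hat F(v,t)$. In all our cases it consists of non-zero multiples of covectors $dt-q\cdot dv$. The \emph{front} of $F$ at $v$ is the set of pairs $(t,q)$ which occur. It obeys the following rules.
\begin{enumerate}
\item Let $\Phi(v)\ge0$ be analytic and let $a$ be a symbol below $\delta$. Below $\delta+\inf\Phi$, the front of $\lambda^re^{-\lambda\Phi}a$ is contained in $\{(\Phi,\nabla\Phi)\}$, for any real $r$.
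\item Let $\Phi(y,v)\ge0$ be analytic, with sublevel sets bounded in $y$ locally uniformly in $v$. The front of a convergent integral $\int e^{-\lambda\Phi}dy$, and of its $\lambda$-derivative, is contained in $\{(\Phi,\nabla_v\Phi):\nabla_y\Phi=0\}$.
\item The front of a product is contained in the set of sums of one element from each front.
\item If $\hat F$ has compact support in $v$, then $\int\hat F\,dv$ is analytic near every $t$ such that $(t,0)$ is not in the front at any $v$. If a smooth cutoff in $v$ is inserted, the same holds with ``smooth'' in place of ``analytic''.
\end{enumerate}
These are instances of three theorems in \cite[Sections 8.2 and 8.5]{Hor}. Wave front sets pull back under analytic submersions. For a product, covectors of the factors are kept or added, provided no sum vanishes. Integration over a variable keeps only the covectors with no component along it. For Rule 3, the covectors of $\hat F(v,t')\hat F'(v,t-t')$ are $\omega(dt'-q\cdot dv)+\omega'(dt-dt'-q'\cdot dv)$, and integration over $t'$ forces $\omega=\omega'\ne0$.

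The next lemma extends the rules to the logarithm. For regular $v$, let $\Gamma_v$ be the set of finite sums of the pairs $(S-S_*,\nabla_vS-\nabla S_*)$, evaluated at critical points of $S(\cdot,v)$. The minimum $y_*$ contributes $(0,0)$.

\begin{lemma}\label{log}
Near a regular point, $f$ has a transform below every $\tau$, and its front is contained in $(S_*,\nabla S_*)+\Gamma_v$.
\end{lemma}

\begin{proof}
Define $a$ by eq.~(\ref{well}). By Rules 1--3, the fronts of $a$ and $\partial_\lambda a$ lie in $\Gamma_v$. Let $\alpha$ be the kernel of the symbol $1/a$, and for small $\delta$ put $a_\delta=\lambda\int_0^\delta e^{-\lambda t}\alpha\,dt$. Its front lies in $\{(0,0),(\delta,0)\}$. Since $1-aa_\delta\simeq_\delta0$,
\[
1/a\simeq_{m\delta}a_\delta\sum_{k<m}(1-aa_\delta)^k\qquad\text{for every }m.
\]
So $1/a$ has a transform below every $\tau$, with front in $\bigcup_{k\ge0}(\Gamma_v+(k\delta,0))$. The transform does not depend on $\delta$. The first components of $\Gamma_v$ form a countable set, as $S$ is analytic. Given $(t,q)\notin\Gamma_v$, we can thus choose $\delta$ so that no $t-k\delta$ with $k\ge1$ is in this set. Hence the front of $1/a$ lies in $\Gamma_v$, and so does that of $-\partial_\lambda a/a$.

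This last function is a symbol below some $\delta$ and is $O(\lambda^{-2})$, so its transform can be divided by $t$. The quotient is the transform of its integral from $\lambda$ to $\infty$, namely $\ln a-\ln a(v,\infty)$. The front of $\ln a$ therefore lies in $\Gamma_v$. We conclude by applying Rule 3 to $f=\lambda^{d/2}e^{-\lambda S_*}a\,(\ln a-\lambda S_*)$.
\end{proof}

Rule 4 now singles out the following configurations. A \emph{replica saddle} is a regular point $v$ together with $n\ge1$ critical points $y^1,\dots,y^n\ne y_*$ of $S(\cdot,v)$, repetitions being allowed, such that
\begin{equation}
\nabla S_*+\sum_j\big[\nabla_vS(y^j,v)-\nabla S_*\big]=0 .
\label{saddle}
\end{equation}
Its \emph{action} is $S_*+\sum_j[S(y^j,v)-S_*]$. These are analogues of the saddles with a finite group of displaced replicas studied by Dotsenko and M\'ezard \cite{DM}.

\subsection{The contribution of two competing modes}

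Suppose that at $v^\circ$ the minimum of $S(\cdot,v^\circ)$ is attained at exactly two points, both non-degenerate. They continue to local minima with values $S_1(v)$ and $S_2(v)$. We call $v^\circ$ a \emph{tie of index} $s>1$ if
\[
(1-s)\nabla S_1+s\nabla S_2=0\quad\text{at }v^\circ,
\]
and $S_1$ has a non-degenerate minimum at $v^\circ$ on the surface $S_1=S_2$. This surface is smooth, since $\nabla S_1\ne0$; for $d=1$ the last condition is empty. A tie thus solves eq.~(\ref{saddle}) with $s$ replicas in the second mode.

Cutting the $y$-integral by a hyperplane between the two minima, we get near $v^\circ$
\[
p=p_1+p_2,\qquad p_i=\lambda^{d/2}e^{-\lambda S_i}a_i,
\]
where $a_1,a_2$ are symbols below some $\delta>0$.

\begin{proposition}\label{tie}
Let $T>0$, and assume that
\begin{itemize}
\item[(a)] every $v$ with $S_*(v)\le T$ is regular, except for finitely many ties with $S_*=T$ and non-integer index;
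\item[(b)] no replica saddle has action at most $T$.
\end{itemize}
Then there is a symbol $H^{\reg}$ below some $\tau>T$ such that
\begin{equation}
H=H^{\reg}+(K+o(1))\,\lambda^{-1/2}e^{-\lambda T},\qquad
K=\sum_{\rm ties}\frac{\pi\,\mathcal A}{s(s-1)\sin\pi s},
\label{K}
\end{equation}
with amplitudes $\mathcal A>0$. For $d=1$, $\mathcal A=a_1^{1-s}a_2^s/|S_1'-S_2'|$, evaluated at the tie and at $\lambda=\infty$. If there are no ties, $H=H^{\reg}$.
\end{proposition}

\begin{proof}
Near a tie put $X=p_2/p_1$, $\Delta=S_2-S_1$, $\Phi_n=S_1+n\Delta$ and $m=\lfloor s\rfloor\ge1$. Let $\phi_m(X)$ be $(1+X)\ln(1+X)$ minus its Taylor polynomial of degree $m$. On a small open ball $\Omega$ around each tie define
\begin{equation}
f^{\reg}=f-p_1\phi_m(X),
\label{freg}
\end{equation}
and put $f^{\reg}=f$ elsewhere. Since $f=p\ln(\lambda^{-d/2}p_1)+p_1(1+X)\ln(1+X)$, on $\Omega$ the function $f^{\reg}$ is a finite sum of terms as in Rule 1, with phases $\Phi_0,\dots,\Phi_m$. At the tie $\nabla\Phi_n=(1-n/s)\nabla S_1\ne0$. We take $\Omega$ so small that these phases have no critical point in it and exceed $\max(0,T-\delta/2)$.

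In coordinates $(\Delta,\eta)$ centred at the tie, with $\eta\in\R^{d-1}$,
\[
S_1=T-s\Delta+\tfrac12\eta M\eta+O(\Delta^2+|\Delta||\eta|+|\eta|^3),
\]
where $M$ is positive definite. Also $|\phi_m(X)|\le c\min\{X^{m+1},X^m\ln(2+X)\}$. We use the first bound for $\Delta\ge0$ and the second for $\Delta<0$. As $m<s<m+1$, on a small enough $\Omega$ this gives
\begin{equation}
|p_1\phi_m(X)|\le c\,\lambda^{d/2}(1+\lambda|\Delta|)\,e^{-\lambda T-c'\lambda(|\Delta|+|\eta|^2)} .
\label{dom}
\end{equation}

We now choose $\tau\in(T,T+\delta/2)$ close enough to $T$ for three things to hold. First, $f^{\reg}\simeq_\tau f$ near the boundaries of the balls, by eq.~(\ref{dom}). Second, all points outside the balls with $S_*\le\tau$ are regular. Third, none of these points carries a replica saddle of action at most $\tau$. The last two follow from (a) and (b) by compactness. Indeed, on a compact set of regular points the differences $S(y^j,v)-S_*$ are bounded away from zero, so a bound on the action bounds $n$.

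It follows that $f^{\reg}$ has a transform below $\tau$ near every $v$. Inside the balls this is Rule 1. At any other point, either Lemma \ref{log} applies or $f^{\reg}\simeq_\tau0$ nearby. The local transforms agree by uniqueness. Their fronts contain no pair $(t,0)$ with $0<t<\tau$, because $\nabla S_*$ vanishes only at $v=0$. By Rule 4, the transform of $H^{\reg}=-\int f^{\reg}dv$ is analytic on $(0,\tau)$. Since $H^{\reg}\simeq_TH$, its kernel is also analytic at $t=0$, by the proof of Theorem \ref{th1}. After lowering $\tau$ slightly, $H^{\reg}$ is a symbol below $\tau$.

Finally, $H-H^{\reg}=-\sum\int_\Omega p_1\phi_m(X)\,dv$. Rescale $\Delta$ by $\lambda^{-1}$ and $\eta$ by $\lambda^{-1/2}$. This extracts the factor $\lambda^{-1/2}e^{-\lambda T}$, and eq.~(\ref{dom}) allows dominated convergence. The Jacobian and the gaussian integral over $\eta$ give a positive constant, equal to $1/|\Delta'|$ if $d=1$. The remaining integral is $a_1^{1-s}a_2^s$ times
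\[
-\int_0^\infty\frac{\phi_m(X)}{X^{s+1}}\,dX
=\frac{(-1)^m}{s(s-1)}\int_0^\infty\frac{X^{m-s}}{1+X}\,dX
=\frac{\pi}{s(s-1)\sin\pi s}.
\]
Here we integrated by parts twice and used $\phi_m''=(-X)^{m-1}/(1+X)$.
\end{proof}

\section{A detailed analysis of the cubic channel}

We apply this formalism to the single cubic unit of eq.~(\ref{unit}), in the cases not covered by Theorem \ref{th2}. Put
\begin{equation}
\kappa=\sqrt{\frac{b}{3A}},\qquad T=\frac23(\kappa-\sigma),\qquad
s=\frac12+\frac12\sqrt{\frac{9\kappa-3\sigma}{\kappa-3\sigma}} .
\label{data}
\end{equation}
Then $s(s-1)=2\kappa/(\kappa-3\sigma)$. For $\sigma=-1$ we have $1<s<2$. For $\sigma=1$, $s$ decreases from $\infty$ to $2$ as $\beta$ increases from $27$ to $\infty$, and it equals the integer $n\ge3$ at
\[
\beta_n=27\left[\frac{n(n-1)}{(n-2)(n+1)}\right]^2 .
\]
We call $\beta$ \emph{exceptional} if $\sigma=1$ and $\beta\in\{27,\beta_3,\beta_4,\dots\}$, or if $\sigma=-1$ and $\beta=1/3$.

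\begin{theorem}\label{th3}
Consider a single cubic unit without input noise. If $g_0<0$, or if $g_0>0$ and $b>27A$, the series is not Borel summable to $I$. If moreover $b/A$ is not exceptional, there is $\tau>T$ such that $\Bo$ continues analytically along the segment from $0$ to $\sigma\tau/A$, and as $\lambda=1/(A|g_0|)\to\infty$
\begin{equation}
I(g_0)=\int_0^{\lambda\tau}e^{-t}\,\Bo(g_0t)\,dt+(K+o(1))\,\lambda^{-1/2}e^{-\lambda T},
\label{main}
\end{equation}
where
\begin{equation}
K=\frac{3}{\sin\pi s}\left[\frac{\pi\,(s-1)^{s-1}}{2(\kappa-3\sigma)(2s-1)\,s^s}\right]^{1/2}.
\label{Kcubic}
\end{equation}
\end{theorem}

For example, $g_0<0$ and $b=3A$ give $T=4/3$, $s=(1+\sqrt3)/2$ and $K\approx-1.05$.

Eq.~(\ref{main}) excludes summability, since eq.~(\ref{borel}) would make the last term $O(e^{-\lambda\tau})$. We derive it from Proposition \ref{tie} by checking (a) in Section \ref{sa} and (b) in Section \ref{sb}. The values $\beta_n$ and $1/3$ are treated in Section \ref{sc}.

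\subsection{Position and weight of the ties}\label{sa}

The point $v$ fails to be regular exactly when the non-negative monic sextic $2\beta(S-S_*)$ has two real double roots, possibly equal. This means that
\begin{equation}
2\beta(S-S_*)=(y^2-\sigma Ey+\mu)^2(y^2+2\sigma Ey+\theta),\qquad4\mu\le E^2\le\theta .
\label{sextic}
\end{equation}
Comparing coefficients gives
\begin{gather*}
\theta=2\sigma+3E^2-2\mu,\qquad\beta=3(E^2+\sigma/3)^2-3(\mu-2\sigma/3)^2,\\
v=E(2\sigma+2E^2-3\mu)=\sigma E\mu(2\sigma+3E^2-3\mu),\qquad2\beta S_*=v^2-\mu^2\theta .
\end{gather*}
The two expressions for $v$ agree when $E(3\mu-2\sigma)(E^2-\mu+\sigma)=0$. The first factor gives $v=0$, which is regular, and the last gives $\beta=0$. Hence $\mu=2\sigma/3$. Now $\theta-E^2=2(E^2+\sigma/3)\ge0$ selects $E^2=\kappa-\sigma/3$. We find $v=2E^3$ and $2\beta S_*=4\kappa^2(\kappa-\sigma)$, that is, $S_*=T$.

Conversely, these values satisfy eq.~(\ref{sextic}) with $\theta>E^2$ and $D^2:=E^2-4\mu=\kappa-3\sigma>0$. Take $E,D>0$. The only non-regular points are then $\pm v^\circ$, with $v^\circ=2E^3$. Moreover $2S_*(v)$ is the squared distance from the origin to the level curve $G(y)+\sqrt\beta\,z=v$, so it increases strictly with $|v|$. Thus $S_*\le T$ exactly on $[-v^\circ,v^\circ]$.

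The two minima at $v^\circ$ are $y_{1,2}=\sigma(E\mp D)/2$. They satisfy $G(y_i)=\sigma\kappa y_i-2\sigma E/3$. Using $\beta S_i'=v^\circ-G(y_i)$ and eq.~(\ref{sextic}), we obtain
\[
S_{1,2}'=\frac{3E\pm D}{6\kappa},\qquad\beta S_{yy}(y_{1,2})=\tfrac32D^2E\,(3E\mp D).
\]
So $\pm v^\circ$ are ties of index $(3E+D)/2D$, which is the $s$ of eq.~(\ref{data}). This proves (a) when $s$ is not an integer. Since $a_i=(2\pi\beta S_{yy}(y_i))^{-1/2}$ at $\lambda=\infty$, each tie has amplitude
\[
\mathcal A=\frac{3\kappa}{D}\left[\frac{(s-1)^{s-1}}{6\pi D^3E\,s^s}\right]^{1/2}.
\]
With $s(s-1)=2\kappa/D^2$ and $3E=(2s-1)D$, eq.~(\ref{K}) becomes eq.~(\ref{Kcubic}).

\subsection{Absence of replica saddles below the ties}\label{sb}

\begin{lemma}\label{nosaddle}
Let $\sigma=-1$, or $\sigma=1$ and $\beta>27$. There is no replica saddle of action at most $T$, except possibly at $v=0$ when $\sigma=-1$ and $\beta=1/3$.
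\end{lemma}

\begin{proof}
We may assume $0\le v<v^\circ$. With $q_*=q(y_*)$, eq.~(\ref{saddle}) reads
\begin{equation}
\sum_j\big[q_*-q(y^j)\big]=q_* .
\label{sad1}
\end{equation}
Suppose that $v>0$ and that every $y=y^j$ satisfies
\begin{equation}
\big[S(y,v)-S_*\big]\,q_*>(T-S_*)\,\big[q_*-q(y)\big].
\label{key}
\end{equation}
Summing over $j$ and dividing by $q_*>0$ then shows that the action exceeds $T$.

\emph{The case $\sigma=1$.} At $v=0$ there is only one critical point. For $v>0$ all critical points are positive, and by eq.~(\ref{Wp}) $W$ increases, decreases and increases again on $y>0$. The points $y_1<y_2$ lie on the first and third of these pieces. By continuity $y_*$ stays on the first, so $y_*<y_1$, and any other critical point has $y<y_2$. Since $y_1y_2=2/3$, we get $w:=3yy_*-1<1$.

Put $Q=y^2+yy_*+y_*^2$, so that $Q>w+1$, and put $k=\kappa-1=3T/2$. Dividing $W(y)=W(y_*)$ by $y-y_*$ gives
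\[
\psi(Q):=(1+Q)(w^2+w+1+3Q)-3(1+k)^2w=0 .
\]
In particular $w>0$. At a critical point $S=(y^2+\beta q^2)/2$ and $\beta q=v-G$, whence
\[
\frac{T-S}{q}=\frac Ty+3Ty-y^3-\frac v2 .
\]
Eq.~(\ref{key}) says that this quantity is smaller at $y$ than at $y_*<y$. Taking the divided difference, this is equivalent to $Q>Q_0:=2kw/(w+1)$.

If $Q_0\le w+1$ there is nothing to prove. Otherwise $(w+1)^2<2kw$, and so $2k>w+2+1/w>\frac43(w+2)$, because $w<1$. Comparing powers of $k$ verifies the identity
\[
\psi(Q_0)=\Big(\frac{w-1}{w+1}\Big)^2\big[(w+1)^2+2kw(w+1)-3k^2w\big].
\]
The bracket is less than $kw\,[2(w+2)-3k]<0$. As $\psi$ increases on $[0,\infty)$, we conclude that $Q>Q_0$.

\emph{The case $\sigma=-1$.} By eq.~(\ref{Wp}), $q$ increases on each of the three intervals separated by $\pm1/\sqrt3$. On the middle one $W$ increases from $-\infty$ to $\infty$, and by continuity its root is $y_*$. On $y>1/\sqrt3$ we have $W''<0$, and $W\to-\infty$ at both ends. For $v$ up to the maximum $v_f$ of $W$ on this interval there are thus roots $r_-(v)\le r_+(v)$, with $r_-$ increasing and $r_+$ decreasing. The critical points other than $y_*$ are:
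\begin{itemize}
\item the right points $r=r_\pm(v)$, present for $v\le v_f$, with $q(r)<0$;
\item the left points $l=-r_+(-v)$ and $l'=-r_-(-v)$, present for $v\ge-v_f$, with $0<q(l)\le q(l')$.
\end{itemize}
Write $S_r,S_l,S_{l'}$ for the critical values; their $v$-derivatives are the values of $q$. Since $l=l'$ at $v=-v_f$, we have $S_l\le S_{l'}$. As $y_2$ is a left point, $S_l(v^\circ)=T$. Also $q(l)$ decreases with $v$, while $q_*$ increases.

Suppose first that all the $y^j$ are left points. Then $v>0$, by eq.~(\ref{sad1}). Since $q(l)/q_*$ decreases strictly,
\[
T-S_l=\int_v^{v^\circ}q(l)\,dv'<\frac{q(l)}{q_*}\,(T-S_*).
\]
This is eq.~(\ref{key}) for $l$, and it implies eq.~(\ref{key}) for $l'$.

Suppose now that a right point $r$ occurs, so that $v_f\ge0$. At $v=0$ the non-zero critical points solve $3\beta=-u(2+u)$, with $u<0$. Hence $\beta\le1/3$ and $T\le8/9$, and their critical values are
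\begin{equation}
S=\frac{(1+|u|)^2}{9|u|}\ge\frac49 .
\label{49}
\end{equation}
If $\beta=1/3$, then $v_f=0$ and so $v=0$. Otherwise $T<8/9$, and it suffices to show that the action is at least $8/9$. Note that $|l'|\le r\le|l|$.

If $l'$ occurs, the action is at least $S_{l'}+S_r-S_*$. The $v$-derivative of this quantity is $[v+G(y_*)+G(|l'|)-G(r)]/\beta$. It is non-negative, as $G$ decreases beyond $1/\sqrt3$. Eq.~(\ref{49}) then gives the bound.

If $l'$ does not occur and $l$ occurs $n_l$ times, eq.~(\ref{sad1}) gives $n_l[q(l)-q_*]\ge|q(r)|\ge q(l)>0$. For $n_l=1$ this forces $q_*=0$, so $v=0$ and eq.~(\ref{49}) applies. For $n_l\ge2$, we have $q(l)>q_*$ on all of $[0,v]$, so $S_l-S_*\ge4/9$. The action is then at least $2(S_l-S_*)\ge8/9$.
\end{proof}

This proves Theorem \ref{th3} for non-exceptional $\beta$.

\subsection{The exceptional noise levels}\label{sc}

\emph{The case $\sigma=1$, $\beta=\beta_n$.} Here $s=n$. Proposition \ref{tie}, applied at levels below $T$, shows that the kernel of $H$ is analytic on $[0,T)$. We show that it is unbounded as $t\uparrow T$.

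The kernel is the transform of $H/\lambda$. Take a smooth even cutoff $\chi(v)\geq0$ of small support, equal to $1$ near $\pm v^\circ$. By Lemmas \ref{log} and \ref{nosaddle} and Rule 4, the contribution of $(1-\chi)f$ is smooth near $T$. Near $v^\circ$ define $f^{\reg}$ by eq.~(\ref{freg}) with $m=n-1$. There $\Phi_{n+1}\ge T$ for $v\le v^\circ$, and $\Phi_0,\dots,\Phi_{n-1}\ge T$ for $v\ge v^\circ$. Therefore
\[
f\simeq_Tf^{\reg}+\frac{(-1)^n}{n(n-1)}\,p_1X^n\,1_{\{v<v^\circ\}} .
\]
The contribution of $\chi f^{\reg}$ is again smooth near $T$. The last term and its mirror image at $-v^\circ$ contribute
\[
\int_{0<v<v^\circ}\chi(v)\,(t-\Phi_n(v))_+^{-1/2}\,\alpha(v,t)\,dv,
\]
where $\alpha$ is continuous and $\alpha(v^\circ,T)\ne0$. By eq.~(\ref{key}), the ratio $(T-S_2)/(T-S_1)$ decreases strictly to its limit $1-1/n$ at $v^\circ$. Hence $\Phi_n<T$ for $v<v^\circ$. Also $T-\Phi_n\le c(v^\circ-v)^2$, since $\Phi_n'(v^\circ)=0$. By Fatou's lemma the integral diverges as $t\uparrow T$. So $\Bo$ is singular at $T/A$, and the series is not summable.

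\medskip
\emph{The case $\sigma=-1$, $\beta=1/3$.} Here $T=8/9$. The construction of $f^{\reg}$ and of its transform below some $\tau>T$ did not use hypothesis (b). Suppose that the series is summable to $I$. Then
\[
Z=H+\int f^{\reg}dv=O(\lambda^{-1/2}e^{-\lambda T})
\]
has a transform $\hat Z$ supported in $t\ge T$. By Lemma \ref{nosaddle} and Rule 4, its singularity at $T$ comes from an arbitrarily small neighbourhood of $v=0$, up to a smooth function.

The non-zero critical points of $S(\cdot,0)$ are $\pm r$, with $r=\sqrt{2/3}$. At these points $S=4/9$ and $S_{yy}=0$, while $S_v$, $S_{yv}$ and $S_{yyy}$ do not vanish. A smooth partition of unity in $y$ gives $p=p_0+p_++p_-$, with $p_\pm$ localized near $\pm r$. Then $p_0$ has the form (\ref{well}) with a smooth kernel. For $\tau$ close to $T$,
\[
f\simeq_\tau p\ln(\lambda^{-1/2}p_0)+p_++p_-+\frac{(p_++p_-)^2}{2p_0}.
\]
After integration over $v$, the only term whose phase is stationary at level $T$ is $p_+p_-/p_0$. It has prefactor $\lambda^{3/2}$, an amplitude which does not vanish at the stationary point, and phase
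\[
S(r+\xi,v)+S(r+\xi',-v)-S_*(v).
\]
The Hessian at the origin has rank two. Its null line is $v=0$, $\xi=\xi'$, on which the cubic term is $S_{yyy}\,\xi^3/3\neq0$. For $\lambda=i\omega$, stationary phase thus gives a non-zero multiple of $\omega^{3/2-1-1/3}e^{-i\omega T}$ as $\omega\to+\infty$.

Let $F(\lambda)=\lambda^{-1/6}\int\hat Z\,\chi\,e^{-\lambda(t-T)}dt$, where now $\chi(t)$ is a cutoff equal to $1$ near $T$. For $|\lambda|\ge1$ in the first quadrant, $F$ is analytic and polynomially bounded. It tends to $0$ along the real axis and to a non-zero limit along the imaginary axis. The Phragm\'en--Lindel\"of theorems \cite[Section 5.6]{Tit} say that such a function is bounded and that its two limits are equal. This contradiction completes the proof of Theorem \ref{th3}.\qed

\subsection{Networks with several units}

If $b_0=0$ and $A$ is diagonal, $I$ is a sum over the units. By Theorem \ref{th2}, the series is then Borel summable to $I$ when $g_0>0$ and $b<27\min_iA_{ii}$. The failure of summability does not depend on this decoupling.

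\begin{theorem}\label{th4}
Consider a cubic network with $b_0=0$ and diagonal $A$, in which no ratio $b/A_{ii}$ is exceptional. Let $g_0<0$, or $g_0>0$ and $b>27\min_iA_{ii}$. Then for all sufficiently close parameters $(J,C,b,b_0)$, with $b_0\ge0$, there are $\tau'>T'>0$ and $K'\ne0$ such that $\Bo$ continues analytically along $\sigma[0,\tau']$ and, as $g_0\to0$,
\[
I(g_0)=\int_0^{\tau'/|g_0|}e^{-t}\,\Bo(g_0t)\,dt+(K'+o(1))\,|g_0|^{1/2}e^{-T'/|g_0|}.
\]
In particular, the series is not Borel summable to $I$.
\end{theorem}

\begin{proof}
For the diagonal network, the action (\ref{S1}) is a sum over the units. A unit which has ties has them at the level $T_i=\frac2{3A_{ii}}(\sqrt{b/3A_{ii}}-\sigma)$, which decreases strictly with $A_{ii}$. Let $T_0$ be the least $T_i$. A non-regular point with $S_*\le T_0$ has one coordinate at a tie of level $T_0$ and the others at $0$. It is a tie of the network, and all such ties have the same index. A replica saddle of the network restricts to a replica saddle of at least one unit, with no larger action. So (a) and (b) hold at level $T_0$.

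Now change the parameters slightly. The sublevel sets of $S$ stay bounded, and compact sets of regular points stay regular. Near each old tie, the non-regular points form the surface $S_1=S_2$. On it $S_*$ has a unique minimum, which is a tie with a nearby, non-integer index. Thus (a) holds at the lowest level $T'$ of the new ties.

If (b) failed along a sequence of parameters tending to the original ones, the saddles would accumulate at a point with $S_*\le T_0$. At a regular point the number of replicas stays bounded, and the limit is a saddle of action at most $T_0$, which is impossible. Near a tie, the bound on the action forces all the $y^j$ into the higher of the two modes. Eq.~(\ref{saddle}) then reads $\nabla S_1+n\nabla(S_2-S_1)=0$ for an integer $n$. This is also impossible, as $n$ would have to converge to $s$. Proposition \ref{tie} therefore applies to $H(V)$, and all terms of the sum in eq.~(\ref{K}) have the same sign.

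At $b_0=0$, the action (\ref{S2}) has the single, non-degenerate critical point $y=0$ for every $v$. By the same compactness argument, for nearby parameters it satisfies (a) and (b) at level $T_0+1$ with no ties. So $H(x,V)$ is a symbol below $T_0+1$ and cannot cancel the term found in $H(V)$.
\end{proof}

\section{Conclusions}

We have examined whether the diagrammatic expansion of \cite{KDN,KD} can be summed to the mutual information. At almost every noise level it does not converge. For a single unit without input noise, and apart from the borderline value $b=27A$, Borel summation recovers the information exactly when the posterior has one mode for every output. This holds for the hyperbolic tangent at all noise levels and for its cubic approximation at none. Replacing a sigmoid by a cubic is thus harmless at first order, but it destroys summability.

At the non-exceptional noise levels where summation fails, the leading error comes from two competing modes with a non-integer number $s$ of replicas. Its amplitude has poles at integer $s$, and at those noise levels the Borel transform itself becomes singular at the action of the tie.

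Two questions remain open. At $b=27A$ with $g_0>0$ the two modes merge and $s$ diverges, so neither of our arguments applies. For networks with correlated units or input noise we have proved failure of summability only near the decoupled case, and we do not know whether any of them has a series that is Borel summable to its information.

\begin{thebibliography}{99}

\bibitem{Campa} A. Campa, P. Del Giudice, N. Parga and J.-P. Nadal, Network {\bf 6} (1995) 449.

\bibitem{NP} J.-P. Nadal and N. Parga, Network {\bf 4} (1993) 295.

\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a, Optimal errors and phase transitions in high-dimensional generalized linear models, Proc. Natl. Acad. Sci. USA {\bf 116} (2019) 5451.

\bibitem{KDN} E. Korutcheva, V. Del Prete and J.-P. Nadal, A perturbative approach to non-linearities in the information carried by a two layer neural network, arXiv:cond-mat/0010249.

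\bibitem{KD} E. Korutcheva and V. Del Prete, A diagrammatic approach to study the information transfer in weakly non-linear channels, arXiv:cond-mat/0203032.

\bibitem{NM} E. Narimanov and P. Mitra, The channel capacity of a fiber optics communication system: perturbation theory, arXiv:physics/0007033.

\bibitem{TRT} I. S. Terekhov, A. V. Reznichenko and S. K. Turitsyn, Calculation of mutual information for nonlinear communication channel at large SNR, arXiv:1607.01184.

\bibitem{SSV} M. Serone, G. Spada and G. Villadoro, The power of perturbation theory, arXiv:1702.04148.

\bibitem{Bray} A. J. Bray, T. McCarthy, M. A. Moore, J. D. Reger and A. P. Young, Phys. Rev. B {\bf 36} (1987) 2212.

\bibitem{McKane} A. J. McKane, Phys. Rev. B {\bf 49} (1994) 12003.

\bibitem{AMR} G. \'Alvarez, V. Mart\'{\i}n-Mayor and J. J. Ruiz-Lorenzo, Summability of the perturbative expansion for a zero-dimensional disordered spin model, arXiv:cond-mat/9910186.

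\bibitem{Zhang} Y. Zhang, Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity, arXiv:2609.15048.

\bibitem{KS} K. Kang and H. Sompolinsky, Mutual information of population codes and distance measures in probability space, Phys. Rev. Lett. {\bf 86} (2001) 4958.

\bibitem{PM} R. P\'erez-Marco, Total convergence or general divergence in small divisors, Commun. Math. Phys. {\bf 223} (2001) 451.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995, Section 5.1.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{DM} V. Dotsenko and M. M\'ezard, Vector breaking of replica symmetry in some low temperature disordered systems, arXiv:cond-mat/9611017.

\bibitem{Tit} E. C. Titchmarsh, \emph{The Theory of Functions}, 2nd ed., Oxford University Press, 1939.

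\end{thebibliography}

\end{document}
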